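\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\med}{Med}
\DeclareMathOperator{\anchor}{Anchor}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sbpara}[1]{{\smallskip\noindent\textbf{#1}}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Dist}{\mathsf{Distortion}}

\begin{document}

\title{Sequential Deliberation with Nonlinear Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
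\maketitle

\begin{abstract}
In anchored sequential deliberation, random pairs of participants take turns revising an outcome, and each participant bargains from a stance that has been pulled toward that outcome. Tu and Goel~\cite{TG26} show that, on the line, a linear pull never raises the stationary social cost and leaves the worst-case distortion at $\frac{1+\sqrt2}{2}$. We ask how much of this is due to linearity. We keep the line, bounded populations and Nash bargaining, and let all participants share an arbitrary monotone, symmetric anchoring rule $\psi$, where $\psi(d)=d$ is the linear rule.

For every such rule, the worst case over populations of the limiting distortion under strong anchoring is exactly
\[
D(\psi)=\sup_{0<s\le \ell}\frac{\ell+s\sqrt{\psi(\ell)/\psi(s)}}{\ell+s},
\]
and two-cluster populations approach this value. At every anchoring strength, the stationary distortion is at most $2D(\psi)$. Distortion is therefore bounded over all strengths and populations if and only if $\psi$ grows at most quadratically between any two scales. For subadditive rules, the stationary distortion is at most $\frac54$ at every strength, which is tight for this class. Finally, in the limit of strong anchoring, a rule harms no population if and only if $\psi(d)/d$ is nonincreasing. Using the biased Erd\H{o}s--Ko--Rado theorem, we show that the same condition characterizes the rules that harm no two-cluster population at any strength.
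\end{abstract}

\section{Introduction}
\label{sec:intro}
A large group can reach a decision through a sequence of small meetings. In the sequential deliberation of Fain et al.~\cite{FGMS17}, two random participants bargain in each round, and the previous outcome stands if they fail to agree. The result is judged by its distortion~\cite{PR06}, which is its expected social cost divided by the optimum. On the line, the stationary distortion is at most $\frac{1+\sqrt2}{2}\approx1.207$, whereas a random dictator guarantees only $2$.

Tu and Goel~\cite{TG26} observe that the previous outcome also acts as an anchor~\cite{TK74}, so that people ask for less change than they would like. Their process allows a general anchoring function, and they analyze the linear one. The conclusion is reassuring: anchoring slows the process down, but it never makes the stationary outcome worse.

Linearity means that a participant gives the anchor the same weight whether it is near her ideal or far from it. Some experiments support this~\cite{LGHG18}. Others find that distant advice and extreme anchors receive proportionally less weight~\cite{Yan04,CJ94}. The difference can matter, because a minority is typically farther from the current outcome than the majority is.

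\begin{example}
A town deliberates over a fee. For every $1000$ residents who want no fee, one resident wants a large one. Under linear anchoring of any strength, the stationary distortion is about $1.001$. Now suppose that all residents discount distant anchors according to the cubic rule defined below. The majority then makes very small edits and the minority makes large ones. As anchoring becomes strong, the distortion tends to $1100/101\approx10.9$, although everyone follows the same rule.
\end{example}

We therefore ask how the \emph{shape} of the anchoring rule determines the quality of deliberation, and which shapes are harmless.

\subsection{Our model: nonlinear anchoring}
We use the process of~\cite{TG26}. In round $t$, two bliss points $U$ and $V$ are drawn independently from the population. The two participants form the stances $\anchor_\lambda(U,O_{t-1})$ and $\anchor_\lambda(V,O_{t-1})$. They bargain from these stances, with disagreement alternative $O_{t-1}$, and their agreement is $O_t$. We change only the function $\anchor_\lambda$.

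\subsection{Analytical assumptions}
A \emph{population} is a distribution on $\Real$ that has bounded support and is not a point mass. We identify it with its CDF $G$, write $J$ for the convex hull of its support, and start the process in $J$. A \emph{two-cluster} population is supported on two points.

\sbpara{The anchoring rule.}
A \emph{rule} is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ and $\psi(d)>0$ for $d>0$. It is the marginal cost of taking a stance at distance $d$ from one's bliss point. Let $\Psi(d)=\int_0^d\psi$. For an anchoring strength $\lambda\in[0,1)$, we set
\begin{equation}
\label{eq:anchor}
\anchor_\lambda(u,x)=\argmin_{y\in\Real}\Bigl\{(1-\lambda)\,\Psi(|y-u|)+\frac{\lambda}{2}(y-x)^2\Bigr\}.
\end{equation}
Thus a participant at distance $d$ from the anchor asks to move it by $\phi_\lambda(d)$ in her direction. The \emph{step} $\phi_\lambda(d)$ is the unique solution in $[0,d]$ of
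\begin{equation}
\label{eq:step}
\lambda\,\phi_\lambda(d)=(1-\lambda)\,\psi\bigl(d-\phi_\lambda(d)\bigr).
\end{equation}
For $\lambda=0$, every rule gives the unanchored process of~\cite{FGMS17}. For $\psi(d)=d$, the stance is $(1-\lambda)u+\lambda x$, as in~\cite{TG26}.

The form~\eqref{eq:anchor} covers a wide range of behavior. Take any continuous nondecreasing step $\phi\ge0$ that vanishes exactly at $0$ and whose bias $d-\phi(d)$ is strictly increasing and unbounded. Then $\psi(d-\phi(d))\coloneqq\phi(d)$ defines a rule with $\phi_{1/2}=\phi$.

\sbpara{Nash bargaining.}
On the line, Nash bargaining selects the median of the two stances and the disagreement alternative~\cite[Lemma~1]{FGMS17}. With $L=\min\{U,V\}$ and $R=\max\{U,V\}$, the update is $O_t=T_{L,R}(O_{t-1})$, where
\begin{equation}
\label{eq:update}
T_{L,R}(x)=x+\phi_\lambda\bigl((L-x)_+\bigr)-\phi_\lambda\bigl((x-R)_+\bigr).
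\end{equation}

\sbpara{Social cost and distortion.}
Let $\SC(x)=\Exp|x-U|$ and $\OPT=\min_x\SC(x)$. The chain has a unique stationary distribution on $J$ (Lemma~\ref{lem:stationary}). We write $X_\lambda$ for an outcome with this distribution, and set $\Dist(\psi,\lambda,G)=\Exp[\SC(X_\lambda)]/\OPT$.

\subsection{Our results}
All results concern the model above. Table~\ref{tab:results} lists some special cases.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Rule $\psi(d)$ & Limit $\lambda\to1$ & Supremum over $\lambda$\\
\midrule
$d^{1/2}$ & $\approx1.083$ & at most $5/4$\\
$d$ \quad (known~\cite{TG26}) & $(1+\sqrt2)/2$ & $(1+\sqrt2)/2$\\
$\min\{d,1\}$ & $(1+\sqrt2)/2$ & at most $5/4$\\
supremum over subadditive rules & $5/4$ & $5/4$\\
$d^{3/2}$ & $\approx1.420$ & at most $2$\\
$d^2$ & $2$ & $2$\\
$d^\alpha$ with $\alpha>2$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
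\caption{Worst-case stationary distortion. In the middle column, the limit is taken for each population before the worst case.}
\label{tab:results}
\end{table}

\sbpara{An exact formula for every rule.}
As $\lambda\to1$, the outcome concentrates on the \emph{deliberative fixed points}, where the expected pulls to the left and to the right balance. Their worst-case distortion is exactly
\begin{equation}
\label{eq:D}
D(\psi)\coloneqq\sup_{0<s\le \ell}\frac{\ell+s\sqrt{\psi(\ell)/\psi(s)}}{\ell+s}
\end{equation}
(Theorem~\ref{thm:formula}). Here $s$ and $\ell$ are the distances from the fixed point to a majority and to a minority. The main work is to show that no population is worse than these two-cluster populations, without assuming that $\psi$ is convex or concave. One consequence is that linear anchoring minimizes $D$ among the rules with $\psi(d)=O(d)$ near zero.

\sbpara{Guarantees at every strength.}
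For every $\lambda$ and $G$, the stationary distortion is at most $1+\sqrt{\Gamma(\psi)}\le2D(\psi)$, where
\begin{equation}
\label{eq:Gamma}
\Gamma(\psi)\coloneqq\sup_{0<s\le \ell}\frac{\psi(\ell)/\ell^2}{\psi(s)/s^2}
\end{equation}
(Theorem~\ref{thm:quadratic}). So a rule has bounded distortion over all strengths and populations exactly when $\Gamma(\psi)<\infty$. If $\psi$ is subadditive, which includes every concave rule, the bound improves to $\frac54$. No smaller constant holds for all subadditive rules (Theorem~\ref{thm:subadditive}).

The linear analysis in~\cite{TG26} writes one update as a fixed convex combination of the current outcome and another update. No such identity is available here. We use instead a potential that measures how much disagreement can accumulate while the outcome returns to the median. It gives an inequality that holds for every pair of participants.

\sbpara{Harmless rules.}
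In the limit $\lambda\to1$, a rule is at least as good as no anchoring for every population if and only if $\psi(d)/d$ is nonincreasing. This says that the weight on the anchor never falls with distance. Thus any discounting of distant anchors hurts some population when anchoring is strong. The same condition is equivalent to being harmless for all two-cluster populations at all strengths (Theorem~\ref{thm:harmless}). For this last statement, we approximate the outcome by an average of monotone self-dual Boolean functions of the history.

\subsection{Further related work}
\sbpara{Sequential deliberation and distortion.}
The closest work is~\cite{TG26}, from which we take the process and the notion of a deliberative fixed point. The constant $\frac{1+\sqrt2}{2}$ and the method of accounting for social cost one cut at a time come from~\cite{FGMS17}. Goel, Goyal and Munagala~\cite{GGM25} bound the distortion of small groups that compare given alternatives. We know of no earlier distortion bound for nonlinear anchoring. Garg et al.~\cite{GKGMM19} show that single voters who make steps of a common, shrinking length converge to the median. Our bound $D(d^\alpha)\le1+\alpha/2$ reflects the same phenomenon as $\alpha\to0$.

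\sbpara{Models of social influence.}
The linear stance is a Friedkin--Johnsen update~\cite{FJ90}, which Bindel, Kleinberg and Oren~\cite{BKO15} treat as a best response under quadratic costs. Bhawalkar, Gollapudi and Munagala~\cite{BGM13} allow general convex costs, and Equation~\eqref{eq:anchor} follows this approach.

\sbpara{Stochastic approximation.}
Equation~\eqref{eq:update} is a stochastic proximal point step~\cite{Bia16} for the loss $\Psi(\operatorname{dist}(x,[L,R]))$, so its fixed points are interval versions of M-estimators of location~\cite{Hub64}. Concentration for small steps is standard, and we prove the version we need in the appendix. For linear $\psi$, the fixed-point equation also appears in the work of Jantschgi et al.~\cite{JNPP26} on choosing low-variance actions from random intervals.

\subsection{Notation}
We write $x_+=\max\{x,0\}$, and abbreviate $\phi_\lambda$ to $\phi$. The pair $(L,R)$ is always independent of the current outcome. We let $m$ be a median of $G$, so $\SC(m)=\OPT$ and
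\begin{equation}
\label{eq:excess}
\Delta(x)\coloneqq\SC(x)-\OPT=\int_m^x\bigl(2G(r)-1\bigr)\,dr .
\end{equation}
For $\lambda>0$, put $\tau=(1-\lambda)/\lambda$ and $e=d-\phi(d)$. Then Equation~\eqref{eq:step} reads
\begin{equation}
\label{eq:param}
d=e+\tau\psi(e),\qquad \phi(d)=\tau\psi(e).
\end{equation}
Hence $\phi(d)$ and $d-\phi(d)$ are both nondecreasing, and $\phi(d)>0$ for $d>0$. It follows that $\phi$ and $T_{L,R}$ are nondecreasing and $1$-Lipschitz, and that $T_{L,R}$ maps $J$ into $J$. These facts also hold for $\lambda=0$. Proofs not given in the main text are in the appendices.

\section{Distortion of the deliberative fixed point}
\label{sec:fixed}
For a rule $\psi$ and a population $G$, define the drift
\[
b_G(x)\coloneqq\Exp\bigl[\psi((L-x)_+)\bigr]-\Exp\bigl[\psi((x-R)_+)\bigr].
\]
It is continuous and nonincreasing, and $b_G(\min J)\ge0\ge b_G(\max J)$. Its zeros in $J$ therefore form a nonempty closed interval $\Theta_G$, the set of deliberative fixed points. This section proves the following formula, in which the value $\infty$ is allowed.

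\begin{theorem}
\label{thm:formula}
For every rule $\psi$,
\[
\sup_G\max_{\theta\in\Theta_G}\frac{\SC(\theta)}{\OPT}
=\sup_G\limsup_{\lambda\to1}\Dist(\psi,\lambda,G)=D(\psi).
\]
The same holds with $\liminf$ in place of $\limsup$, and with $G$ restricted to two-cluster populations.
\end{theorem}

\begin{corollary}
\label{cor:examples}
If $\psi(d)/d$ is nonincreasing, then $D(\psi)\le\frac{1+\sqrt2}{2}$. If $\psi(d)/d$ is bounded near $0$, then $D(\psi)\ge\frac{1+\sqrt2}{2}$. For power rules,
\[
D(d^\alpha)=\sup_{K\ge1}\frac{K+K^{\alpha/2}}{K+1},
\]
which is at most $1+\alpha/2$ for $0<\alpha\le2$, equals $2$ for $\alpha=2$, and is infinite for $\alpha>2$.
\end{corollary}

The theorem follows from three lemmas. The first links stationary outcomes to fixed points.

\begin{lemma}
\label{lem:stationary}
For every $\psi$, $G$ and $\lambda\in[0,1)$, the chain has a unique stationary distribution on $J$, and converges to it weakly from every start in $J$. Moreover,
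\[
\min_{\theta\in\Theta_G}\SC(\theta)\le\liminf_{\lambda\to1}\Exp[\SC(X_\lambda)]\le\limsup_{\lambda\to1}\Exp[\SC(X_\lambda)]\le\max_{\theta\in\Theta_G}\SC(\theta).
\]
\end{lemma}

\begin{lemma}
\label{lem:two}
Let $0<s<\ell$, and let $p+q=1$ with $1<p/q<\sqrt{\psi(\ell)/\psi(s)}$. If $G$ has mass $p$ at $0$ and mass $q$ at $s+\ell$, then
\[
\liminf_{\lambda\to1}\Dist(\psi,\lambda,G)\ge\frac{\SC(s)}{\OPT}=\frac{\ell+s\,p/q}{\ell+s}.
\]
\end{lemma}

\begin{proof}
Since $b_G(s)=q^2\psi(\ell)-p^2\psi(s)>0$, every fixed point exceeds $s$. The social cost is increasing on $J$, with $\OPT=q(s+\ell)$ and $\SC(s)=ps+q\ell$. Now apply Lemma~\ref{lem:stationary}.
\end{proof}

\begin{lemma}
\label{lem:upper}
For every population $G$ and every $\theta\in\Theta_G$, we have $\SC(\theta)\le D(\psi)\,\OPT$.
\end{lemma}

The proof has two steps. The participants beyond $\theta$ let us replace $\psi$ by an explicit rational function. We then apply Jensen's inequality to the participants between the median and $\theta$.

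\begin{proof}
Assume that $\rho\coloneqq D(\psi)$ is finite. We have $\rho>1$, because $\psi$ is not constant on $(0,\infty)$. By Equation~\eqref{eq:D} when $\sigma\le\ell$, and by monotonicity otherwise,
\begin{equation}
\label{eq:linearized}
\sqrt{\psi(\ell)}\le\sqrt{\psi(\sigma)}\,\Bigl(\rho+(\rho-1)\frac{\ell}{\sigma}\Bigr)\qquad\text{for all }\sigma,\ell>0 .
\end{equation}
There is nothing to prove if $\theta=m$, so by reflection assume $m<\theta$. Define
\[
q=\Pr(U>\theta),\qquad p=1-q,\qquad H=\Exp[(U-\theta)_+],\qquad g(r)=\Pr(U<\theta-r)\quad(r\ge0).
\]
The function $g$ is nonincreasing, right-continuous and at most $p$. It is at least $\frac12$ on $[0,\theta-m)$. Let $A=(\theta-R)_+$, so that $\Pr(A>r)=g(r)^2$. The fixed-point equation says that
\[
M\coloneqq\Exp[\psi(A)]=\Exp\bigl[\psi((L-\theta)_+)\bigr].
\]
Since $g(0)>0$, we have $M>0$, and hence $h\coloneqq(\rho-1)H>0$. Also,
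\[
\SC(\theta)=H+\int_0^\infty g,\qquad \SC(m)=H+\int_0^{\theta-m}(1-g)+\int_{\theta-m}^\infty g .
\]
With $\gamma\coloneqq(1+\rho)g-\rho$, it therefore suffices to prove that
\begin{equation}
\label{eq:goal}
\int_0^{\theta-m}\gamma(r)\,dr\le h .
\end{equation}

\sbpara{Step 1: eliminating the rule.}
The minimum of two nonnegative numbers is at most their geometric mean. By independence of $U$ and $V$, and then by~\eqref{eq:linearized}, every $\sigma>0$ satisfies
\[
\sqrt M\le\Exp\Bigl[\sqrt{\psi((U-\theta)_+)}\Bigr]\le\sqrt{\psi(\sigma)}\,\Bigl(\rho q+\frac h\sigma\Bigr).
\]
That is, $\psi(\sigma)\ge M\xi(\sigma)^2$, where
\[
\xi(\sigma)\coloneqq\frac{\sigma}{h+\rho q\sigma}
\]
is concave and strictly increasing. Setting $\sigma=A$ and taking expectations gives
\begin{equation}
\label{eq:budget}
\int_0^\infty g^2\,d(\xi^2)=\Exp[\xi(A)^2]\le1 .
\end{equation}

\sbpara{Step 2: the side containing the median.}
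Suppose that~\eqref{eq:goal} fails. Choose $s\in(0,\theta-m)$ with $\int_0^s\gamma=h$. Since $\gamma$ is nonincreasing and has positive integral over $[s,\theta-m]$, we have
\[
0<\gamma\le c\coloneqq p-\rho q\qquad\text{on }[0,s].
\]
Let $\Sigma\in[0,s]$ be a random variable with $\Pr(\Sigma>r)=\gamma(r)/c$ for $0\le r<s$. Its mean is $\mu=h/c$, so
\begin{equation}
\label{eq:mu}
h+\rho q\mu=\frac{hp}{c},\qquad \xi(\mu)=\frac1p .
\end{equation}
For $r<s$ we have $g(r)=p-\frac{c}{1+\rho}\Pr(\Sigma\le r)$. Squaring and using $\frac{2}{1+\rho}\le1$ gives $g(r)^2\ge p^2-pc\Pr(\Sigma\le r)$. Therefore
\begin{equation}
\label{eq:tangent}
\int_0^s g^2\,d(\xi^2)\ge p^2\xi(s)^2-pc\,\Exp\bigl[\xi(s)^2-\xi(\Sigma)^2\bigr].
\end{equation}
For $0\le\sigma\le s$, the definition of $\xi$ gives
\[
\xi(s)^2-\xi(\sigma)^2=\frac{h}{h+\rho q\sigma}\,Q(\sigma),
\qquad\text{where}\quad
Q(\sigma)\coloneqq\frac{(s-\sigma)\bigl(\xi(s)+\xi(\sigma)\bigr)}{h+\rho qs}\ge0 .
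\]
The function $Q$ is concave on $[0,s]$, because its numerator has second derivative $-2\xi'+(s-\sigma)\xi''\le0$. By Jensen's inequality and~\eqref{eq:mu},
\[
\Exp\bigl[\xi(s)^2-\xi(\Sigma)^2\bigr]\le\Exp[Q(\Sigma)]\le Q(\mu)=\frac pc\Bigl(\xi(s)^2-\frac1{p^2}\Bigr).
\]
Substituting in~\eqref{eq:tangent} yields $\int_0^sg^2\,d(\xi^2)\ge1$. The interval $(s,\theta-m)$, on which $g\ge\frac12$, contributes a further positive amount. This contradicts~\eqref{eq:budget}.
\end{proof}

\sbpara{Proof of Theorem~\ref{thm:formula}.}
\begin{proof}
Lemmas~\ref{lem:stationary} and~\ref{lem:upper} bound all the quantities in the theorem by $D(\psi)$. Since $D(\psi)>1$, the supremum in~\eqref{eq:D} may be restricted to pairs with $\psi(\ell)>\psi(s)$. For each such pair, let $p/q$ increase to $\sqrt{\psi(\ell)/\psi(s)}$ in Lemma~\ref{lem:two}. This gives the matching lower bound for the smallest of the quantities, the $\liminf$ over two-cluster populations.
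\end{proof}

\begin{remark}
Two clusters need not be the worst case for larger groups. Let $L$ and $R$ be the extremes of four draws, and take $\psi(d)=d^4$. The fixed point of a two-cluster population is then its mean, whose distortion is below $2$. Now define $H$ by $H^4=1-(1-0.95^4)^2$. Put masses $0.95(1-q)$, $0.05(1-q)$ and $q$ at the points $0$, $0.05$ and $1+(1-q)H/q$. The fixed point is $1$, and as $q\to0$ its distortion tends to $(H+0.9975)/(H+0.0025)\approx2.001$.
\end{remark}

\section{Stationary distortion at every strength}
\label{sec:all}
When $\lambda$ is not close to $1$, the outcome can spend much of its time far from the fixed points. We show that $D(\psi)$ still determines the worst case up to a factor of two.

\begin{theorem}
\label{thm:quadratic}
For every rule $\psi$, population $G$ and $\lambda\in[0,1)$,
\[
\Exp\bigl[(\SC(X_\lambda)-\OPT)^2\bigr]\le\Gamma(\psi)\,\OPT^2 .
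\]
Consequently,
\[
D(\psi)\le\sup_{\lambda,G}\Dist(\psi,\lambda,G)\le1+\sqrt{\Gamma(\psi)}\le2D(\psi).
\]
\end{theorem}

A rule is \emph{subadditive} if $\psi(d+d')\le\psi(d)+\psi(d')$ for all $d,d'\ge0$. This holds whenever $\psi(d)/d$ is nonincreasing, and in particular for concave rules.

\begin{theorem}
\label{thm:subadditive}
If $\psi$ is subadditive, then $\Dist(\psi,\lambda,G)\le\frac54$ for every $G$ and $\lambda\in[0,1)$. For each fixed $\lambda\in(0,1)$, the supremum of the distortion over subadditive rules and populations is exactly $\frac54$.
\end{theorem}

For power rules, the threshold at exponent $2$ appears however weak the anchoring is.

\begin{corollary}
\label{cor:power}
Fix $\lambda\in(0,1)$. Then $\sup_G\Dist(d^\alpha,\lambda,G)$ lies in $[\frac{1+\sqrt2}{2},\frac54]$ for $0<\alpha<1$, and in $[D(d^\alpha),2]$ for $1<\alpha<2$. It equals $2$ for $\alpha=2$ and is infinite for $\alpha>2$.
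\end{corollary}

The case of small $\alpha$ shows that the limit and the supremum in Theorem~\ref{thm:formula} cannot be exchanged in general.

We prove the two theorems together. Let $(k,C)=(1,1)$ when $\psi$ is assumed subadditive, and let $(k,C)=(2,\Gamma)$ when $\Gamma=\Gamma(\psi)$ is assumed finite. Note that $\Gamma\ge1$. In both cases the assumption passes from the rule to the step.

\begin{lemma}
\label{lem:inherit}
If $\psi$ is subadditive, then so is $\phi$. If $\Gamma<\infty$, then $\phi(d_2)\le\Gamma\,(d_2/d_1)^2\phi(d_1)$ for all $0<d_1\le d_2$.
\end{lemma}

We next define the potential. A \emph{descent} from $x\ge0$ is a finite, possibly empty, sequence of positive numbers $d_1,\dots,d_n$ such that
\[
d_i\le x_{i-1}\quad\text{for all }i,\qquad\text{where }x_0=x\text{ and }x_i=x_{i-1}-\phi(d_i).
\]
It describes an outcome that is repeatedly pulled toward targets lying between $0$ and itself. Let $W(x)$ be the supremum of $\sum_id_i^k$ over all descents from $x$. The next lemma shows that a pull away from $0$ raises $W$ by an amount that can be bounded independently of $\lambda$. Stronger anchoring makes the return slower, but it also makes the outward step shorter.

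\begin{lemma}
\label{lem:potential}
The function $W$ is finite and nondecreasing, and
\begin{align}
W(x-\phi(d))&\le W(x)-d^k &&\text{for }0\le d\le x,\label{eq:down}\\
W(x+\phi(d))&\le W(x)+C(x+d)^k &&\text{for }x,d\ge0.\label{eq:up}
\end{align}
\end{lemma}

\begin{proof}
A descent from $x$ is also a descent from any larger point, so $W$ is nondecreasing. Clearly $W(0)=0$.

To prove~\eqref{eq:up}, let $d>0$ and take a nonempty descent from $x_0=x+\phi(d)$. Let $j\le n$ be the last index with $x_{j-1}>x$. The sequence $d_{j+1},\dots,d_n$ is either empty or a descent from $x_j\le x$, so it contributes at most $W(x)$. For the first $j$ terms we know that
\begin{equation}
\label{eq:prefix}
\sum_{i<j}\phi(d_i)<\phi(d),\qquad d_j\le x+\phi(d)-\sum_{i<j}\phi(d_i).
\end{equation}

\emph{Case $k=1$.} Let $S=\sum_{i<j}d_i$. Subadditivity gives $\phi(S)\le\sum_{i<j}\phi(d_i)<\phi(d)$, so $S<d$. Since $\phi$ is $1$-Lipschitz,
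\[
d_j\le x+\phi(d)-\phi(S)\le x+d-S.
\]
Hence $\sum_{i\le j}d_i\le x+d$.

\emph{Case $k=2$.} Let $y=\sum_{i<j}\phi(d_i)/\phi(d)\in[0,1)$. For $i<j$, Equation~\eqref{eq:prefix} implies $d_i<d$, so Lemma~\ref{lem:inherit} gives $d_i^2\le\Gamma d^2\phi(d_i)/\phi(d)$. Also $d_j\le x+(1-y)d$. Thus
\[
\sum_{i\le j}d_i^2\le\Gamma d^2y+\bigl(x+(1-y)d\bigr)^2\le\max\bigl\{(x+d)^2,\ \Gamma d^2+x^2\bigr\}\le\Gamma(x+d)^2,
\]
where the middle inequality uses convexity in $y$.

This proves~\eqref{eq:up}. Iterating it from $x=0$ with $d=1$ shows that $W$ is finite. Finally, placing $d$ in front of a descent from $x-\phi(d)$ gives a descent from $x$, which proves~\eqref{eq:down}.
\end{proof}

\begin{lemma}
\label{lem:threshold}
For every $z\in\Real$, we have
$\Exp\bigl[(X_\lambda-\max\{R,z\})_+^k\bigr]\le C\,\Exp\bigl[(L-z)_+^k\bigr]$.
\end{lemma}

\begin{proof}
Let $x'=T_{L,R}(x)$. We claim that, for all $x$ and all $L\le R$,
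\begin{equation}
\label{eq:pathwise}
W((x'-z)_+)-W((x-z)_+)\le C(L-z)_+^k-(x-\max\{R,z\})_+^k .
\end{equation}
First suppose that $d\coloneqq x-\max\{R,z\}$ is positive. Then $d\le x-z$ and $(x'-z)_+\le x-z-\phi(d)$, so~\eqref{eq:down} gives the claim.

Otherwise the last term of~\eqref{eq:pathwise} vanishes. Put $\bar x=\max\{x,z\}$. If $L\le\bar x$, then $x'\le\bar x$ and the left side is at most $0$. If $L>\bar x$, then $x'\le T_{L,R}(\bar x)=\bar x+\phi(L-\bar x)$. Applying~\eqref{eq:up} at the point $\bar x-z$ with distance $L-\bar x$ bounds the left side by $C(L-z)^k$.

Now set $x=X_\lambda$ in~\eqref{eq:pathwise}. The left side has mean zero by stationarity.
\end{proof}

To use this lemma, note that $\Pr(R\le r)=G(r)^2$. So for each fixed $x\ge z$,
\begin{equation}
\label{eq:layer}
\Exp\bigl[(x-\max\{R,z\})_+^k\bigr]=\int_z^xk(x-r)^{k-1}G(r)^2\,dr .
\end{equation}

\sbpara{Proof of Theorem~\ref{thm:quadratic}.}
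\begin{proof}
For the first claim, assume $\Gamma<\infty$. For $r\ge m$ we have $0\le2G(r)-1\le G(r)^2\le1$. In particular, $x-r\ge\Delta(x)-\Delta(r)$ for $m\le r\le x$. By~\eqref{eq:excess},
\[
\int_m^x2(x-r)G(r)^2\,dr\ge\int_m^x2\bigl(\Delta(x)-\Delta(r)\bigr)\Delta'(r)\,dr=\Delta(x)^2 .
\]
Equation~\eqref{eq:layer} and Lemma~\ref{lem:threshold} with $z=m$ now give
\[
\Exp\bigl[\Delta(X_\lambda)^2\ind_{X_\lambda>m}\bigr]\le\Gamma\,\Exp\bigl[(L-m)_+^2\bigr]\le\Gamma\,\bigl(\Exp[(U-m)_+]\bigr)^2,
\]
because $(L-m)_+^2\le(U-m)_+(V-m)_+$. Add the reflected inequality, and use $\OPT=\Exp[(U-m)_+]+\Exp[(m-U)_+]$. This proves the first claim, which implies that the distortion is at most $1+\sqrt\Gamma$.

The lower bound $D(\psi)$ comes from Theorem~\ref{thm:formula}. Finally, the ratio in~\eqref{eq:D} equals
\[
\frac{\ell}{\ell+s}\left(1+\sqrt{\frac{\psi(\ell)/\ell^2}{\psi(s)/s^2}}\right),
\]
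and $\frac{\ell}{\ell+s}\ge\frac12$. Hence $1+\sqrt\Gamma\le2D(\psi)$.
\end{proof}

\sbpara{Proof of Theorem~\ref{thm:subadditive}.}
\begin{proof}
By Equation~\eqref{eq:layer} and Lemma~\ref{lem:threshold} with $k=1$, every $z$ satisfies
\[
\int_z^\infty G(r)^2\Pr(X_\lambda>r)\,dr\le\int_z^\infty(1-G(r))^2\,dr .
\]
On $[m,\infty)$, the weight $\frac{2G-1}{G^2}=1-\bigl(\frac{1-G}{G}\bigr)^2$ is nonnegative and nondecreasing, so its superlevel sets are half-lines. Integrating the last inequality over these sets gives
\begin{align*}
\Exp\bigl[\Delta(X_\lambda)\ind_{X_\lambda>m}\bigr]&=\int_m^\infty(2G(r)-1)\Pr(X_\lambda>r)\,dr\\
&\le\int_m^\infty\frac{(2G-1)(1-G)^2}{G^2}\,dr\le\frac14\int_m^\infty(1-G)\,dr .
\end{align*}
The final step uses $(2G-1)(1-G)\le G^2/4$, which holds because the two factors sum to $G$. Adding the reflected inequality gives $\Exp[\Delta(X_\lambda)]\le\OPT/4$.

For tightness, let $0<\varepsilon<1$ and consider the staircase rule
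\[
\psi_\varepsilon(d)=\min_{n\in\{0,1,2,\dots\}}\bigl\{n+(d-n)_+/\varepsilon\bigr\}.
\]
Adding the minimizing integers for $d$ and $d'$ shows that it is subadditive. Since $\psi_\varepsilon(1)=1$ and $\psi_\varepsilon(3+\varepsilon)=4$, we have $D(\psi_\varepsilon)\ge\frac{5+\varepsilon}{4+\varepsilon}$. By~\eqref{eq:param}, the process depends on $\lambda$ and $\psi$ only through $\tau\psi$. Multiplying $\psi_\varepsilon$ by a large constant at a fixed $\lambda$ therefore has the same effect as letting $\lambda\to1$. Theorem~\ref{thm:formula} completes the proof.
\end{proof}

\section{Harmless anchoring rules}
\label{sec:harmless}
Linear anchoring is at least as good as no anchoring for each individual population~\cite[Theorem~3.1]{TG26}. We now identify the rules with this property in two regimes. Recall that $X_0$ is the unanchored stationary outcome.

\begin{theorem}
\label{thm:harmless}
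For a rule $\psi$, the following are equivalent.
\begin{enumerate}
\item[(i)] The ratio $\psi(d)/d$ is nonincreasing.
\item[(ii)] For every population, $\limsup_{\lambda\to1}\Exp[\SC(X_\lambda)]\le\Exp[\SC(X_0)]$.
\item[(iii)] For every two-cluster population and every $\lambda\in[0,1)$, $\Exp[\SC(X_\lambda)]\le\Exp[\SC(X_0)]$.
\end{enumerate}
\end{theorem}

Write $\eta(d)=\phi(d)/d$, so that a stance puts weight $1-\eta(d)$ on the anchor. By~\eqref{eq:param}, $1/\eta(d)=1+e/(\tau\psi(e))$. For $\lambda>0$, condition (i) therefore says that $\eta$ is nonincreasing.

We use the unanchored stationary law, whose CDF is $G^2/(G^2+(1-G)^2)$; see~\cite{FGMS17} and~\cite[Lemma~3.5]{TG26}. It gives
\begin{equation}
\label{eq:unanchored}
\Exp[\SC(X_0)]=\int_\Real\frac{G(1-G)}{G^2+(1-G)^2}\,dr .
\end{equation}
If $G$ has mass $p$ at $0$ and mass $q\le p$ at $a>0$, then $\SC$ is affine on $J$ with slope $p-q$, and
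\begin{equation}
\label{eq:w}
\Exp[X_0]=wa,\qquad\text{where } w\coloneqq\frac{q^2}{p^2+q^2}\le\frac12 .
\end{equation}
The next two lemmas give the implications from (i).

\begin{lemma}
\label{lem:harmless-fixed}
If $\psi(d)/d$ is nonincreasing, then $\SC(\theta)\le\Exp[\SC(X_0)]$ for every population $G$ and every $\theta\in\Theta_G$.
\end{lemma}

\begin{lemma}
\label{lem:ekr}
If $\psi(d)/d$ is nonincreasing, then for the two-cluster population above, $\Exp[X_\lambda]\le wa$ for every $\lambda\in[0,1)$.
\end{lemma}

We prove Lemma~\ref{lem:harmless-fixed} in Appendix~\ref{app:harmless}. For Lemma~\ref{lem:ekr}, the difficulty is that the mean of a nonlinear chain satisfies no closed recursion. We use the following form of the Erd\H{o}s--Ko--Rado theorem.

\begin{theorem}[\cite{AK77}; see also~\cite{Fri08}]
\label{thm:ekr}
Suppose that any two members of $\mathcal F\subseteq\{0,1\}^n$, not necessarily distinct, have a common coordinate equal to $1$. If $B$ consists of $n$ independent $\mathrm{Bernoulli}(w)$ bits with $0<w\le\frac12$, then $\Pr(B\in\mathcal F)\le w$.
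\end{theorem}

\sbpara{Proof of Lemma~\ref{lem:ekr}.}
\begin{proof}
A pair drawn from different clusters leaves the outcome unchanged. Deleting these rounds changes neither the stationary distribution nor convergence to it. Set $\eta(0)=1$. The rescaled outcome $x_t=O_t/a$ then follows
\[
x_t=F_{B_t}(x_{t-1}),\qquad F_B(x)\coloneqq x+\eta\bigl(a|B-x|\bigr)(B-x),
\]
where $B_0,B_1,\dots$ are independent $\mathrm{Bernoulli}(w)$ bits and we start from $x_0=B_0$. Both $F_0$ and $F_1$ are $1$-Lipschitz.

We simulate this chain with $N$ tokens, each holding a bit that is initially $B_0$. Let $y_t$ be the fraction of tokens holding $1$ after round $t$, and let $\zeta_{t,i}$ be independent uniform variables on $[0,1]$. In round $t$, token $i$ copies $B_t$ if
\[
\zeta_{t,i}\le\eta\bigl(a|B_t-y_{t-1}|\bigr),
\]
and otherwise keeps its bit. Given the past and $B_t$, the fraction $y_t$ has mean $F_{B_t}(y_{t-1})$ and variance at most $\frac1{4N}$. By induction,
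\begin{equation}
\label{eq:tokens}
\Exp|y_t-x_t|\le\frac{t}{2\sqrt N}.
\end{equation}

Now fix all the $\zeta$'s. After round $t$, each token is a Boolean function of $(B_0,\dots,B_t)$. This function is \emph{self-dual}: complementing every $B_j$ complements every token, because it leaves each $|B_j-y_{j-1}|$ unchanged.

It is also \emph{monotone}. To see this, compare two runs in which the tokens of the second dominate those of the first, and the new bits satisfy $B_t\le B_t'$. If $B_t=0$ and $B_t'=1$, domination clearly persists. If both bits are $1$, the second run has no more disagreeing tokens than the first. Since $\eta$ is nonincreasing, every token that copies $1$ in the first run also does so in the second. The case in which both bits are $0$ is symmetric.

A monotone self-dual function cannot equal $1$ at two inputs $B,B'$ with disjoint supports. Otherwise it would equal $1$ at $\ind-B\ge B'$ as well as at $B$. By Theorem~\ref{thm:ekr}, each token holds $1$ with probability at most $w$. Averaging over the $\zeta$'s and the tokens gives $\Exp[y_t]\le w$. Let $N\to\infty$ in~\eqref{eq:tokens}, and then let $t\to\infty$.
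\end{proof}

\sbpara{Proof of Theorem~\ref{thm:harmless}.}
\begin{proof}
Assume (i). Then (ii) follows from Lemmas~\ref{lem:stationary} and~\ref{lem:harmless-fixed}, and (iii) follows from Lemma~\ref{lem:ekr} and~\eqref{eq:w}.

If (i) fails, there are $0<s<\ell$ and masses $p+q=1$ with
$1<\ell/s<p^2/q^2<\psi(\ell)/\psi(s)$.
Take the population of Lemma~\ref{lem:two}, so that $a=s+\ell$. The middle inequality says that $s>wa$. Hence
\[
\liminf_{\lambda\to1}\Exp[\SC(X_\lambda)]\ge\SC(s)>\SC(wa)=\Exp[\SC(X_0)],
\]
and both (ii) and (iii) fail.
\end{proof}

\section{Conclusion}
On the line, the effect of anchoring depends on how a participant's demand grows with her distance from the current outcome. If it grows at most proportionally, then anchoring harms no population in the limit $\lambda\to1$. Subadditive rules keep the distortion at most $\frac54$ at every strength. The quadratic rule has the same worst case as a random dictator, and higher powers have no constant guarantee.

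We leave three questions open. First, we have not shown that condition (i) of Theorem~\ref{thm:harmless} makes anchoring harmless for all populations at intermediate strengths. This would improve $\frac54$ to $\frac{1+\sqrt2}{2}$ for concave rules. Second, for $1<\alpha<2$ we do not know whether the lower bound $D(d^\alpha)$ in Corollary~\ref{cor:power} is exact. Third, our participants all share one rule, and it would be useful to have an analogue of Equation~\eqref{eq:D} for populations that mix several.

\begin{thebibliography}{GKGMM19}

\bibitem[AK77]{AK77}
R.~Ahlswede and G.~O.~H. Katona.
Contributions to the geometry of Hamming spaces.
\emph{Discrete Mathematics}, 17, 1977.

\bibitem[BGM13]{BGM13}
K.~Bhawalkar, S.~Gollapudi, and K.~Munagala.
Coevolutionary opinion formation games.
In \emph{STOC}, 2013.

\bibitem[Bia16]{Bia16}
P.~Bianchi.
Ergodic convergence of a stochastic proximal point algorithm.
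\emph{SIAM Journal on Optimization}, 26, 2016. arXiv:1504.05400.

\bibitem[BKO15]{BKO15}
D.~Bindel, J.~Kleinberg, and S.~Oren.
How bad is forming your own opinion?
\emph{Games and Economic Behavior}, 92, 2015.

\bibitem[CJ94]{CJ94}
G.~B. Chapman and E.~J. Johnson.
The limits of anchoring.
\emph{Journal of Behavioral Decision Making}, 7, 1994.

\bibitem[FGMS17]{FGMS17}
B.~Fain, A.~Goel, K.~Munagala, and S.~Sakshuwong.
Sequential deliberation for social choice.
In \emph{WINE}, 2017. arXiv:1710.00771.

\bibitem[FJ90]{FJ90}
N.~E. Friedkin and E.~C. Johnsen.
Social influence and opinions.
\emph{Journal of Mathematical Sociology}, 15, 1990.

\bibitem[Fri08]{Fri08}
E.~Friedgut.
On the measure of intersecting families, uniqueness and stability.
\emph{Combinatorica}, 28, 2008.

\bibitem[GGM25]{GGM25}
A.~Goel, M.~Goyal, and K.~Munagala.
Metric distortion of small-group deliberation.
In \emph{STOC}, 2025. arXiv:2502.01380.

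\bibitem[GKGMM19]{GKGMM19}
N.~Garg, V.~Kamble, A.~Goel, D.~Marn, and K.~Munagala.
Iterative local voting for collective decision-making in continuous spaces.
\emph{Journal of Artificial Intelligence Research}, 64, 2019. arXiv:1702.07984.

\bibitem[Hub64]{Hub64}
P.~J. Huber.
Robust estimation of a location parameter.
\emph{Annals of Mathematical Statistics}, 35, 1964.

\bibitem[JNPP26]{JNPP26}
S.~Jantschgi, H.~H. Nax, B.~S.~R. Pradelski, and M.~Pycia.
Minimizing volatility: Optimal adjustment with evolving feasibility constraints.
arXiv:2602.15686, 2026.

\bibitem[LGHG18]{LGHG18}
F.~Lieder, T.~L. Griffiths, Q.~J.~M. Huys, and N.~D. Goodman.
Empirical evidence for resource-rational anchoring and adjustment.
\emph{Psychonomic Bulletin \& Review}, 25, 2018.

\bibitem[PR06]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{Cooperative Information Agents}, 2006.

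\bibitem[TG26]{TG26}
S.~Tu and A.~Goel.
Anchored sequential deliberation.
arXiv:2609.16673, 2026.

\bibitem[TK74]{TK74}
A.~Tversky and D.~Kahneman.
Judgment under uncertainty: Heuristics and biases.
\emph{Science}, 185, 1974.

\bibitem[Yan04]{Yan04}
I.~Yaniv.
Receiving other people's advice: Influence and benefit.
\emph{Organizational Behavior and Human Decision Processes}, 93, 2004.

\end{thebibliography}

\appendix

\section{Omitted proofs from Section~\ref{sec:fixed}}

\subsection{Proof of Lemma~\ref{lem:stationary}}
\begin{proof}
The maps $T_{L,R}$ are continuous and $J$ is compact, so a stationary distribution exists by the Krylov--Bogolyubov theorem.

Run two copies of the chain with the same pairs. Their distance never increases. Let $a=\min J$ and $\varepsilon>0$, and call a round \emph{low} if $R\le a+\varepsilon$. Low rounds have positive probability. In a low round, a state above $a+2\varepsilon$ falls by at least $\phi(\varepsilon)>0$, and a state in $[a,a+2\varepsilon]$ stays in that interval. So $\lceil|J|/\phi(\varepsilon)\rceil$ consecutive low rounds bring the copies within $2\varepsilon$ of each other. Such a block occurs almost surely, and hence the distance tends to $0$ almost surely. Starting one copy from a stationary distribution proves convergence and uniqueness.

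Now let $\lambda\to1$, so that $\tau\to0$. For $d\le|J|$ we have $\phi(d)\le\tau\psi(|J|)$. Therefore $\phi(d)/\tau=\psi(d-\phi(d))$ converges to $\psi(d)$ uniformly on $[0,|J|]$. Thus, uniformly in $x\in J$, the increment $T_{L,R}(x)-x$ is $O(\tau)$ and has mean $\tau b_G(x)+o(\tau)$. Let $\beta$ be an antiderivative of $b_G$. Stationarity and the uniform continuity of $b_G$ on $J$ give
\[
0=\tau^{-1}\,\Exp\bigl[\beta(T_{L,R}(X_\lambda))-\beta(X_\lambda)\bigr]=\Exp\bigl[b_G(X_\lambda)^2\bigr]+o(1).
\]
Every weak limit point of the laws of $X_\lambda$ is therefore supported on $\Theta_G$. The claim follows because $J$ is compact and $\SC$ is continuous.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:examples}}
\begin{proof}
Write $K=\ell/s$. The function $(K+\sqrt K)/(K+1)$ has maximum $\frac{1+\sqrt2}{2}$, attained at $K_*=(1+\sqrt2)^2$. If $\psi(d)/d$ is nonincreasing, then $\psi(\ell)/\psi(s)\le K$, which gives the first claim.

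Suppose that $c\coloneqq\sup_s\psi(K_*s)/\psi(s)$ is less than $K_*$. Then $\psi(K_*^{-n})\ge c^{-n}\psi(1)$ for all $n$, so $\psi(d)/d$ is unbounded near $0$. Under the second hypothesis we thus have $c\ge K_*$, which gives the second claim.

The formula for power rules is immediate from~\eqref{eq:D}. For $\alpha\le2$, concavity gives $K^{\alpha/2}\le1+\frac\alpha2(K-1)$, and hence the bound $1+\alpha/2$. Letting $K\to\infty$ settles the cases $\alpha\ge2$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:all}}

\subsection{Proof of Lemma~\ref{lem:inherit}}
\begin{proof}
Both claims are clear for $\lambda=0$. Let $\lambda>0$ and $e_i=d_i-\phi(d_i)$.

If $\psi$ is subadditive, then $y=\phi(d_1)+\phi(d_2)$ satisfies
\[
y=\tau\psi(e_1)+\tau\psi(e_2)\ge\tau\psi(e_1+e_2)=\tau\psi(d_1+d_2-y).
\]
The function $y\mapsto y-\tau\psi(d_1+d_2-y)$ is strictly increasing on $[0,d_1+d_2]$ and vanishes at $\phi(d_1+d_2)$. Hence $\phi(d_1+d_2)\le y$.

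For the second claim, let $r=\phi(d_2)/\phi(d_1)\ge1$ and $r'=e_2/e_1\ge1$. By~\eqref{eq:Gamma} and~\eqref{eq:param}, $r\le\Gamma r'^2$. Trivially, $r\le\Gamma r^2$. Since $d_i=e_i+\phi(d_i)$, we have $d_2/d_1\ge\min\{r,r'\}$. So $r\le\Gamma(d_2/d_1)^2$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:power}}
\begin{proof}
By~\eqref{eq:param}, dilating the population by a factor $c>0$ has the same effect on distortion as replacing $\tau$ by $\tau c^{\alpha-1}$. For $\alpha\ne1$, the worst case over $G$ is thus the same for all $\lambda\in(0,1)$. By Theorem~\ref{thm:formula}, it is at least $D(d^\alpha)$. For $\alpha\le2$ we have $\Gamma=1$, and for $\alpha<1$ the rule is subadditive. So Theorems~\ref{thm:quadratic} and~\ref{thm:subadditive} give the upper bounds.

It remains to prove the lower bound $\frac{1+\sqrt2}{2}$ for $\alpha<1$. Put mass $p=1/\sqrt2$ at $0$ and mass $q=1-p$ at $1$. Stationarity gives $p^2\Exp[\phi(X_\lambda)]=q^2\Exp[\phi(1-X_\lambda)]$. As $\lambda\to0$, we have $\phi(d)\to d$ uniformly on $[0,1]$. Hence $\Exp[X_\lambda]\to q^2/(p^2+q^2)$, and the distortion tends to $p/(p^2+q^2)=\frac{1+\sqrt2}{2}$.
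\end{proof}

\section{Omitted proofs from Section~\ref{sec:harmless}}
\label{app:harmless}

\subsection{Proof of Lemma~\ref{lem:harmless-fixed}}
\begin{proof}
For $r\ge0$, let $g(r)=\Pr(U<\theta-r)$ and $f(r)=\Pr(U>\theta+r)$. Then $\SC(\theta)=\int_0^\infty(g+f)\,dr$, and the fixed-point equation is
\begin{equation}
\label{eq:balance}
\int_0^\infty g^2\,d\psi=\int_0^\infty f^2\,d\psi .
\end{equation}
Define $\kappa(z)=\frac{2z-1}{z^2+(1-z)^2}$. It is increasing on $[0,1]$ and vanishes at $\frac12$. Since $z-\frac{z(1-z)}{z^2+(1-z)^2}=z^2\kappa(z)$, Equation~\eqref{eq:unanchored} gives
\begin{equation}
\label{eq:difference}
\SC(\theta)-\Exp[\SC(X_0)]=\int_0^\infty g^2\kappa(g)\,dr+\int_0^\infty f^2\kappa(f)\,dr .
\end{equation}
If $g(0)$ and $f(0)$ are both at most $\frac12$, the right side is nonpositive. By reflection, assume $g(0)>\frac12$. Let
\[
q=f(0)<\tfrac12,\qquad s=\sup\{r:g(r)>\tfrac12\}\in(0,\infty),\qquad \omega(r)=-\kappa(f(r)).
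\]
The function $\omega$ is positive and nondecreasing.

\sbpara{Step 1: eliminating the rule.}
Multiplying $\psi$ by a constant does not affect~\eqref{eq:balance}, so assume $\psi(s)=s$. Then $\psi(r)\ge r$ for $r\le s$, and $\psi(r)-\psi(s)\le r-s$ for $r\ge s$. We obtain
\begin{equation}
\label{eq:remove}
\int_0^s(g^2-q^2)\,dr\le\int_0^s(g^2-q^2)\,d\psi\le\int_s^\infty f^2\,d\psi\le\int_s^\infty f^2\,dr .
\end{equation}
The outer inequalities follow by integrating over level sets, since both integrands are nonnegative and nonincreasing on their intervals. The middle inequality follows from~\eqref{eq:balance} and $f\le q$.

\sbpara{Step 2: a pointwise comparison.}
Fix $r<s$, and let $\delta=2g-1>0$, where $g$, $f$ and $\omega$ are evaluated at $r$. We have $f\le q\le1-g$. Also $g^2=\delta+(1-g)^2$, and $y\mapsto\frac{\delta+y}{\delta+2y}$ is decreasing for $y\ge0$. Hence
\[
g^2\kappa(g)=\delta\,\frac{\delta+(1-g)^2}{\delta+2(1-g)^2}\le\frac{\delta}{\delta+2f^2}\,(\delta+f^2)\le\omega\cdot(g^2-q^2+f^2).
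\]
The last step uses $\omega=\frac{1-2f}{(1-2f)+2f^2}$ together with $1-2f\ge\delta$ and $\delta\le g^2-q^2$.

Finally, $\kappa(g(r))\le0$ for $r>s$. By Step 2, the monotonicity of $\omega$ and~\eqref{eq:remove},
\[
\int_0^\infty g^2\kappa(g)\,dr\le\omega(s)\int_0^s(g^2-q^2)\,dr+\int_0^s\omega f^2\,dr\le\int_0^\infty\omega f^2\,dr .
\]
So the right side of~\eqref{eq:difference} is nonpositive.
\end{proof}

\end{document}
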